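\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{Age of Information with an Adaptive Adversary: Consecutive Blocking Is Optimal Against Uniform Random Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station updates one of $N$ users, chosen uniformly at random, in each of $T$ slots. An adversary may block one user per slot, in at most $\alpha T$ slots. Banerjee and Ulukus showed that, among blocking sequences fixed in advance, a single block of consecutive slots on one user maximizes the average age of information. We prove that a single block on one user is optimal among all \emph{adaptive} policies as well, for every horizon and budget, when the adversary overhears the past schedule through any discrete memoryless channel. Moreover, every optimal policy blocks consecutive slots. For fixed $0<\alpha<1$, eavesdropping adds a term of order $\log T$ to the average age if some observation rules out a user with certainty, and a bounded term otherwise. We find the leading constant in both cases. For a fully informed adversary, we extend the optimality of one block to nondecreasing age penalties with log-concave increments, and we show that it fails for general nondecreasing penalties.
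\end{abstract}

\section{Introduction}
Monitoring and control applications need recent data at the receiver. The \emph{age of information} \cite{kaul}, which is the time since the newest delivered update was generated, measures this need. Age accumulates between deliveries. The damage done by a jammer therefore depends on the timing of its attacks as well as on their number.

Reference \cite{source} studies a base station that serves $N$ users uniformly at random while an adversary blocks up to $\alpha T$ out of $T$ slots. Its main theorem says that the adversary should spend the whole budget on one user, in consecutive slots at the center of the horizon. References \cite{game,fresh} treat non-uniform stationary schedulers for large $T$ and study equilibria, and \cite{fresh} also allows several users to be served and blocked at once. In these best-response results, the maximum is taken over blocking matrices that do not depend on the realized schedule. Analogous results for attacks fixed in advance on a single link were obtained earlier in remote estimation \cite{zhang,qin}.

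An adversary that can jam a wireless channel can often listen to it too. Reference \cite{qin2} considers an attacker that reads acknowledgments on one link, and computes its policy from a Markov decision process. References \cite{peng,kriouile} obtain threshold policies under an average energy constraint and under a price per attack, respectively. These results do not say how a \emph{hard} budget should be spread over time and over users. A listening adversary could split its budget into many bursts, each aimed at a user that happens to be stale.

In this paper, we show that splitting never helps when the schedule is independent and identically distributed (i.i.d.) over slots and all users have the same service probability. An optimal adversary listens until a stopping time, selects the user with the largest conditional expected age, and blocks it until the budget is gone (Theorem~\ref{th:main}). This is exact for every $N$, $T$ and budget, and for every memoryless observation channel with a finite alphabet. The adversary of \cite{source} is the case of a channel that reveals nothing. We then find how much listening is worth for large $T$, with equal or unequal service probabilities (Theorem~\ref{th:value}). Finally, we consider nonlinear age penalties (Theorems~\ref{th:penalty} and~\ref{th:all}), and give two examples that mark the limits of the exact results.

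The proof in \cite{source} moves blocked slots along the time axis. For an adaptive policy, such a move can place a decision ahead of the observation it depends on. We instead delete the blocked slots from the time axis. This bounds the gain of a policy by the reward of an ordered family of stopping times, which we then merge into one.

\section{System Model and Problem Formulation}
In slot $t\in\{1,\ldots,T\}$, the base station (BS) serves a random set $S_t\subseteq\{1,\ldots,N\}$ of users. At the end of the slot, the adversary receives an observation $Y_t$ from a finite alphabet, each symbol of which has positive probability. The pairs $(S_t,Y_t)$ are i.i.d., and the adversary knows their law. We write $p_i=\Prob(i\in S_t)$ and $q_i=1-p_i$, and we assume that $0<p_i<1$.

We call the system \emph{balanced} if $p_i=p$ for all $i$, and then we write $q=1-p$. The uniform scheduler of \cite{source} is balanced with $p=1/N$. Uniform schedulers that serve several users per slot, or that transmit over identical erasure channels, are balanced too. We call the adversary \emph{blind} if $Y_t$ is constant, and \emph{fully informed} if $Y_t=S_t$.

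A policy $\pi$ chooses $J_t\in\{0,1,\ldots,N\}$ as a function of $Y_1,\ldots,Y_{t-1}$ and of an independent private random variable $\xi$. Here $J_t=i\geq1$ means that user $i$ is blocked in slot $t$, and $J_t=0$ means that the slot is \emph{free}. At most $B$ slots may be blocked on every sample path, where $1\leq B\leq T$ is an integer. We put $m=T-B$. The ages start from $a_i(1)=1$ and evolve as
\begin{align}
a_i(t+1)=\begin{cases}1, & i\in S_t \text{ and } J_t\neq i,\\ a_i(t)+1, & \text{otherwise.}\end{cases}
\end{align}
As in the analysis of \cite{source}, each slot is charged the age at its end. The average age is
\begin{align}\label{eq:obj}
\Delta^\pi=\frac{1}{NT}\sum_{t=1}^T\sum_{i=1}^N\E[a_i(t+1)],
\end{align}
and the problem is to find $\Delta^*=\max_\pi\Delta^\pi$. The maximum exists, since every policy is a mixture of finitely many deterministic ones. Let $\Delta^0$ be the average age without blocking. We call $G(\pi)=NT(\Delta^\pi-\Delta^0)$ the \emph{gain} of $\pi$.

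A \emph{block policy} leaves the first $\tau\leq m$ slots free, and then blocks one user $I$ in the slots $\tau+1,\ldots,\tau+B$. Both $\tau$ and $I$ may depend causally on the observations.

\section{Analysis of Age}
We first write the gain as a sum of rewards, one for each blocked slot. For a balanced system, define
\begin{align}\label{eq:R}
w_n=1-q^n,\qquad R_n(a)=a\,w_n.
\end{align}
Lemma~\ref{lem:gain} shows that $R_n(a)$ is the reward for blocking a user of age $a$ when $n$ slots remain, the current one included.

\begin{lemma}\label{lem:gain}
In a balanced system, every policy satisfies
\begin{align}\label{eq:gain}
G(\pi)=\E\sum_{t:J_t\neq0}R_{T-t+1}\big(a_{J_t}(t)\big).
\end{align}
In an unbalanced system, the same holds with $q_{J_t}$ in place of $q$ in the term for slot $t$.
\end{lemma}

\begin{IEEEproof}
The set $S_t$ is independent of $(a_i(t),J_t)$. Therefore
\begin{align}
\E[a_i(t+1)]=1+q_i\E[a_i(t)]+p_i\E[a_i(t)\ind\{J_t=i\}].
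\end{align}
Without blocking, the same recursion holds with the last term removed. That term contributes to $\E[a_i(t+1+g)]$ with the factor $q_i^g$. Summing over $0\leq g\leq T-t$ gives $\E[a_i(t)\ind\{J_t=i\}]$ the coefficient $1-q_i^{T-t+1}$.
\end{IEEEproof}

We call a policy \emph{exhaustive} if it blocks exactly $B$ slots almost surely. Any policy can be made exhaustive as follows. Once the number of remaining slots equals the remaining budget, block user $1$ in each slot that the policy would leave free. No age decreases, so no term of (\ref{eq:gain}) decreases, and the new terms are positive. Hence every optimal policy is exhaustive.

Next, we separate the free slots from the blocked ones. Take two lists of independent copies of $(S_1,Y_1)$, independent of each other and of $\xi$. The \emph{free list} has $m$ entries and the \emph{blocked list} has $B$ entries. We run an exhaustive policy by using the $s$th entry of the free list in its $s$th free slot, and the $k$th entry of the blocked list in its $k$th blocked slot. In each slot, the choice of list depends only on $\xi$ and on entries already read. The next entry is thus independent of the past and has the law of $(S_1,Y_1)$, so this construction has the correct distribution.

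Let $X_i(s)$ be the age of user $i$ after $s$ slots in a system that is driven by the free list and is never blocked, with $X_i(0)=1$. Let $\F_s$ be generated by $\xi$, the entire blocked list, and the first $s$ \emph{observations} of the free list. A \emph{plan} is a pair $P=(\tau,I)$, with $0\leq\tau\leq m$ and $1\leq I\leq N$, such that $\{\tau=s,I=i\}\in\F_s$ for all $s$ and $i$.

The following lemma bounds the ages that a policy can encounter, and shows that block policies meet the bound.

\begin{lemma}\label{lem:delete}
(a) For an exhaustive policy, let $\tau_k$ be the number of free slots before the $k$th blocked slot, and let $I_k$ be the user blocked in that slot. Then each $P_k=(\tau_k,I_k)$ is a plan, $\tau_1\leq\cdots\leq\tau_B$, and
\begin{align}\label{eq:agebound}
a_{I_k}(\tau_k+k)\leq X_{I_k}(\tau_k)+k-1.
\end{align}
(b) Every plan $(\tau,I)$ can be implemented as a block policy, for which $a_I(\tau+k)=X_I(\tau)+k-1$ for $1\leq k\leq B$.
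\end{lemma}

\begin{IEEEproof}
From $\F_s$ we can reproduce all decisions of the policy until it needs the $(s+1)$th entry of the free list. Hence $P_k$ is a plan. The ordering of the $\tau_k$ is clear.

After $s$ free slots and $j$ blocked slots, the age of each user $i$ is at most $X_i(s)+j$. This holds initially. A blocked slot raises an age by at most one. A free slot either resets both the age and $X_i$ to one, or raises both by one. The claim follows by induction, and $j=k-1$ gives (\ref{eq:agebound}).

For (b), the adversary generates $\xi$ and the blocked list privately, and treats the real slots as the free list until it stops. At that time user $I$ has age $X_I(\tau)$, and its age then rises by one in each blocked slot.
\end{IEEEproof}

From here through Theorem~\ref{th:main}, the system is balanced. For a plan $P=(\tau,I)$ and $1\leq k\leq B$, define
\begin{align}
\rho_k(P)=R_{T-\tau-k+1}\big(X_I(\tau)+k-1\big).
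\end{align}
Since $R_n(a)$ is nondecreasing in $a$, Lemmas~\ref{lem:gain} and~\ref{lem:delete} give
\begin{align}\label{eq:relax}
G(\pi)\leq\E\sum_{k=1}^B\rho_k(P_k)
\end{align}
for every exhaustive policy. They also show that the block policy of a plan $P$ gains exactly $\E\sum_k\rho_k(P)$.

It remains to replace the $B$ plans in (\ref{eq:relax}) by one. The next lemma is the key step. It implies that if the $k$th unit of the budget does not benefit from a postponement, then neither does any later unit. Comparisons of optimal stopping times by degree of patience, in a similar spirit, appear in \cite{quah}.

\begin{lemma}\label{lem:compare}
Let $P=(\tau,I)$ and $P'=(\tau',I')$ be plans with $\tau\leq\tau'$, and let
\begin{align}\label{eq:delta}
\delta_k=\E[\rho_k(P')-\rho_k(P)\mid\F_\tau].
\end{align}
For each $1\leq k<B$, there is an $\F_\tau$-measurable $\lambda\geq0$ such that $\delta_{k+1}\leq\lambda\delta_k$. The inequality is strict on the event $\{\Prob(\tau'>\tau\mid\F_\tau)>0\}$.
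\end{lemma}

\begin{IEEEproof}
Put
\begin{align}
n_0&=T-\tau-k+1, & a_0&=X_I(\tau)+k-1,\nonumber\\
n_1&=T-\tau'-k+1, & a_1&=X_{I'}(\tau')+k-1.\label{eq:na}
\end{align}
Since $\tau'\leq m$ and $k<B$, we have $2\leq n_1\leq n_0$. Define
\begin{align}\label{eq:H}
H(n,a)=R_{n-1}(a+1)-\lambda R_n(a).
\end{align}
For any $\F_\tau$-measurable $\lambda$ with finitely many values,
\begin{align}\label{eq:Hdiff}
\delta_{k+1}-\lambda\delta_k=\E[H(n_1,a_1)-H(n_0,a_0)\mid\F_\tau].
\end{align}
We choose $\lambda=w_{n_0-1}/w_{n_0}$. From $w_n=p+qw_{n-1}$, we get $w_{n-1}/w_n=(1-p/w_n)/q$, which increases with $n$. Thus $w_{n_1-1}\leq\lambda w_{n_1}$, and
\begin{align}
H(n_1,a_1)&=w_{n_1-1}+a_1(w_{n_1-1}-\lambda w_{n_1})\nonumber\\
&\leq w_{n_1-1}\leq w_{n_0-1}=H(n_0,a_0).
\end{align}
The last inequality is strict when $\tau'>\tau$. Both claims now follow from (\ref{eq:Hdiff}).
\end{IEEEproof}

We can now prove our main result. The merging step resembles the pooling of adjacent violators in isotonic estimation \cite{ayer}.

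\begin{theorem}\label{th:main}
Consider a balanced system, with any $N$, any $1\leq B\leq T$, and any observation channel. Some block policy maximizes the average age over all adaptive policies. Moreover, under every optimal policy, the blocked slots are $B$ consecutive slots almost surely.
\end{theorem}

\begin{IEEEproof}
Let $\pi$ be optimal, and hence exhaustive, and let $P_1,\ldots,P_B$ be its plans. We construct plans $Q_B,\ldots,Q_1$, where the stopping time of $Q_k$ is at least $\tau_k$. Set $Q_B=P_B$. Given $Q_{k+1}$, define $\delta_k,\ldots,\delta_B$ by (\ref{eq:delta}) with $P=P_k$ and $P'=Q_{k+1}$. Let $A_k=\{\delta_k\leq0\}$, and set
\begin{align}
Q_k=\begin{cases}P_k & \text{on } A_k,\\ Q_{k+1} & \text{on } A_k^c.\end{cases}
\end{align}
This is a plan, because $A_k\in\F_{\tau_k}$ and neither alternative stops before $\tau_k$. Let
\begin{align}
V_k=\E\Big[\sum_{j<k}\rho_j(P_j)+\sum_{j\geq k}\rho_j(Q_k)\Big].
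\end{align}
Conditioning on $\F_{\tau_k}$ gives
\begin{align}\label{eq:V}
V_k-V_{k+1}=\E[\ind_{A_k^c}\delta_k]+\sum_{j=k+1}^B\E[-\ind_{A_k}\delta_j].
\end{align}
Repeated use of Lemma~\ref{lem:compare} shows that $\delta_j\leq0$ on $A_k$ for all $j>k$. Every term in (\ref{eq:V}) is therefore nonnegative. With (\ref{eq:relax}), this gives
\begin{align}\label{eq:chain}
G(\pi)\leq V_B\leq V_{B-1}\leq\cdots\leq V_1.
\end{align}
Now $V_1$ is the gain of the block policy of $Q_1$. Hence that block policy is optimal.

Since $\pi$ is optimal, equality holds throughout (\ref{eq:chain}), and every term in (\ref{eq:V}) vanishes. As $\delta_k>0$ on $A_k^c$, we get $\Prob(A_k)=1$. Thus $Q_k=P_k$ almost surely for every $k$. At step $k$ we also have $\delta_k\leq0$ and $\delta_{k+1}=0$ almost surely. The strict part of Lemma~\ref{lem:compare} then forces $\tau_{k+1}=\tau_k$ almost surely. So no free slot lies between two blocked slots.
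\end{IEEEproof}

Theorem~\ref{th:main} reduces the problem of the adversary to a single stopping decision. Let $z_i(y)=\Prob(i\notin S_t\mid Y_t=y)$. Before blocking begins, the conditional expected ages $x_i(s)=\E[X_i(s)\mid\F_s]$ satisfy
\begin{align}\label{eq:filter}
x_i(0)=1,\qquad x_i(s)=1+z_i(Y_s)\,x_i(s-1).
\end{align}
By (\ref{eq:R}), the best target is a user with the largest $x_i(s)$. Starting the block after $s$ slots then gains $g_s(x(s))$, where
\begin{align}
g_s(x)=\sum_{k=1}^B\big(\max_ix_i+k-1\big)w_{T-s-k+1}.
\end{align}
Set $v_m=g_m$ and, for $s<m$,
\begin{align}
v_s(x)=\max\big\{g_s(x),\ \E\,v_{s+1}\big((1+z_i(Y_1)x_i)_{i=1}^N\big)\big\}.
\end{align}
By backward induction, it is optimal to start at the first $s$ with $v_s(x(s))=g_s(x(s))$, and $\Delta^*=\Delta^0+v_0(1,\ldots,1)/(NT)$.

We next evaluate $\Delta^*$ for long horizons. The observation channel enters through two numbers,
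\begin{align}
r=\max_i\Prob\big(z_i(Y_1)=1\big),\qquad z_*=\max_{i,y}z_i(y).
\end{align}
We have $r<1$, because $\E z_i(Y_1)=q_i<1$. Also, $r>0$ exactly when some observation proves that some user was not served. If $r=0$, then $z_*<1$.

\begin{theorem}\label{th:value}
Fix $0<\alpha<1$ and the law of $(S_1,Y_1)$, balanced or not, and let $B=\lfloor\alpha T\rfloor$. As $T\to\infty$,
\begin{align}\label{eq:value}
\Delta^*=\frac1N\sum_{i=1}^N\frac1{p_i}+\frac{B(B-1)}{2NT}+\frac{\alpha}{N}\,\mu_T,
\end{align}
where
\begin{align}\label{eq:mu}
\mu_T=\begin{cases}\dfrac{\ln T}{\ln(1/r)}+O(1), & r>0,\\[2ex] \dfrac{1}{1-z_*}+o(1), & r=0.\end{cases}
\end{align}
The average age under the best block policy has an expansion of the same form.
\end{theorem}

\begin{IEEEproof}
Without blocking, $\E[a_i(t+1)]=(1-q_i^{t+1})/p_i$. Thus $\Delta^0=\frac1N\sum_i1/p_i+O(1/T)$, and it suffices to estimate the gain. We use the identity $\E X_I(\tau)=\E x_I(\tau)$, which holds for every plan.

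\emph{Upper bound.} The weights in Lemma~\ref{lem:gain} are at most one. By (\ref{eq:agebound}), every exhaustive policy satisfies
\begin{align}\label{eq:ub}
G(\pi)\leq\frac{B(B-1)}2+B\,\E M,\qquad M=\max_{i,\,s\leq m}x_i(s),
\end{align}
where $x_i(s)$ is computed from the free list. If $r=0$, then (\ref{eq:filter}) gives $M\leq1/(1-z_*)$.

Now let $r>0$. Unrolling (\ref{eq:filter}) shows that $x_i(s)$ is stochastically at most $\sum_{j\geq0}Z_1\cdots Z_j$, where the $Z_j$ are i.i.d. copies of $z_i(Y_1)$. Tails of such series are studied in \cite{goldie}; we give a direct bound. Choose $\zeta\in(0,1)$ such that every $z_i(y)$ is either $1$ or at most $\zeta$. Let $L_l$ be the number of $j\geq0$ for which exactly $l$ of $Z_1,\ldots,Z_j$ are below $1$. The series is at most $L_0+U$, where $U=\sum_{l\geq1}\zeta^lL_l$.

The $L_l$ are i.i.d. and geometric, with $\Prob(L_0>u)\leq r^{u-1}$ for all real $u$. In particular, $K=\E r^{-\zeta L_0}$ is finite. Jensen's inequality gives $\E r^{-\zeta^lL_l}\leq K^{\zeta^{l-1}}$ for $l\geq1$. Hence
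\begin{align}
\Prob(x_i(s)>u)\leq r^{u-1}\,\E r^{-U}\leq K^{1/(1-\zeta)}r^{u-1}.
\end{align}
By the union bound, $\Prob(M>u)\leq\min\{1,CTr^u\}$ for a constant $C$. Integration over $u$ gives $\E M\leq\ln T/\ln(1/r)+O(1)$.

\emph{Lower bound.} A block policy with a fixed target $i$ and $\tau\leq m/2$ gains at least
\begin{align}\label{eq:lb}
\big(1-q_i^{m/2}\big)\Big(\frac{B(B-1)}2+B\,\E x_i(\tau)\Big).
\end{align}
The second factor is $O(T^2)$, so the first factor costs only $o(1)$.

If $r>0$, take $i$ attaining $r$, and call a slot \emph{good} if $z_i(Y_s)=1$. After $j$ consecutive good slots, $x_i\geq j$. The mean waiting time for such a run is $(r^{-j}-1)/(1-r)$. By Markov's inequality, a phase of $\lceil2r^{-j}/(1-r)\rceil$ slots contains such a run with probability at least $1/2$.

Use successive phases with $j=h,h-1,\ldots,1$. Stop as soon as a phase produces its run, or else at the end of the last phase. The total length is at most $2r^{-h}/(1-r)^2+h$. The largest $h$ for which this is at most $m/2$ equals $\ln T/\ln(1/r)-O(1)$. The phases are independent, so the expected number of failed phases is at most $1$. Thus $\E x_i(\tau)\geq h-1$.

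If $r=0$, take $i$ and $y$ with $z_i(y)=z_*$, and fix $h$. Stop after the first $h$ consecutive observations equal to $y$, or at $\lfloor m/2\rfloor$ if that comes first. The run occurs in time with probability tending to one. Hence $\liminf_T\E x_i(\tau)\geq\sum_{j=0}^hz_*^j$, and $h$ is arbitrary. In both cases, (\ref{eq:lb}) matches (\ref{eq:ub}) to the accuracy claimed.
\end{IEEEproof}

\section{Modified System Model: Age Penalties}
The cost of stale information need not be linear in the age. In this section the system is balanced, and we replace $a_i(t+1)$ in (\ref{eq:obj}) by $f(a_i(t+1))$, where $f$ is nondecreasing. We write $d(a)=f(a+1)-f(a)$. Our first step is to find the new reward of a blocked slot.

\begin{lemma}\label{lem:gainf}
With the penalty $f$, identity (\ref{eq:gain}) holds with
\begin{align}\label{eq:Rf}
R_n(a)=\sum_{g=0}^{n-1}pq^g\big[f(a+g+1)-f(g+1)\big].
\end{align}
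\end{lemma}

\begin{IEEEproof}
Let $C_n(a)$ be the expected total penalty, over $n$ slots, of a user that starts at age $a$ and is never blocked. Blocking it in the first of these slots raises this quantity by
\begin{align}
p\big[f(a+1)-f(1)+C_{n-1}(a+1)-C_{n-1}(1)\big].
\end{align}
Two copies of a user with different initial ages agree from their first delivery on. The last expression therefore equals (\ref{eq:Rf}). With $n=T-t+1$, we obtain
\begin{align}
&\E\big[f(a_i(t+1))+C_{n-1}(a_i(t+1))\big]\nonumber\\
&\qquad=\E\big[C_n(a_i(t))+\ind\{J_t=i\}R_n(a_i(t))\big].
\end{align}
Summing over $t$ and $i$, and using $C_0=0$, proves the lemma.
\end{IEEEproof}

The reward (\ref{eq:Rf}) is nonnegative and nondecreasing in $a$. So some optimal policy is exhaustive, and (\ref{eq:relax}) and the formula for the gain of a block policy still hold. If $f$ is strictly increasing, then the reward is positive and every optimal policy is exhaustive.

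We say that $f$ has \emph{log-concave increments} if
\begin{align}\label{eq:lc}
d(a)\,d(b+g)\leq d(b)\,d(a+g),\quad 1\leq a\leq b,\ g\geq0.
\end{align}
Examples are $a^\gamma$ with $\gamma\geq1$, the truncated age $\min\{a,c\}$, and the deadline violation penalty $\ind\{a>c\}$, for integers $c\geq1$. We consider two settings.
\begin{itemize}
\item[(A)] The adversary is fully informed, and (\ref{eq:lc}) holds.
\item[(B)] The observation channel is arbitrary, and $d(a)=c\beta^a$ for some $c,\beta>0$.
\end{itemize}
Setting (B) covers exponential penalties, and it satisfies (\ref{eq:lc}) with equality. The next lemma shows that the key comparison survives, with a multiplier that may now depend on the age.

\begin{lemma}\label{lem:comparef}
In settings (A) and (B), the inequality of Lemma~\ref{lem:compare} holds for the reward (\ref{eq:Rf}). Its strict part holds if $f$ is strictly increasing.
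\end{lemma}

\begin{IEEEproof}
We keep the notation (\ref{eq:na}) and (\ref{eq:H}). Let
\begin{align}
D_n(a)=R_n(a)-R_n(a-1)=\sum_{g=0}^{n-1}pq^gd(a+g),
\end{align}
so that $D_n(a)=p\,d(a)+qD_{n-1}(a+1)$. On the set where $D_{n_0}(a)>0$, the ratio $p\,d(a)/D_{n_0}(a)$ lies in $[0,1]$, and it is nondecreasing in $a$ by (\ref{eq:lc}). Let $\theta$ be its maximum over the points $a\leq a_0$ of that set, with $\theta=0$ if there are none. Put $\lambda=(1-\theta)/q$.

In setting (A), both $n_0$ and $a_0$ are $\F_\tau$-measurable. In setting (B), the ratio does not depend on $a$, so $\theta$ depends only on $n_0$. Either way, $\lambda$ is $\F_\tau$-measurable and (\ref{eq:Hdiff}) applies.

In the age variable,
\begin{align}
H(n_0,a)-H(n_0,a-1)=\frac{\theta D_{n_0}(a)-p\,d(a)}{q}.
\end{align}
This is nonnegative for $a\leq a_0$ and nonpositive for $a>a_0$; note that it vanishes when $D_{n_0}(a)=0$. Hence $H(n_0,\cdot)$ is maximized at $a_0$. In the time variable, for $n\geq2$,
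\begin{align}
&H(n,a)-H(n-1,a)\nonumber\\
&\quad=pq^{n-2}\big[d(n-1)+\theta\big(f(a+n)-f(n)\big)\big]\geq0.
\end{align}
Thus $H(n_1,a_1)\leq H(n_0,a_1)\leq H(n_0,a_0)$. The first inequality is strict if $n_1<n_0$ and $f$ is strictly increasing. Substitution into (\ref{eq:Hdiff}) finishes the proof.
\end{IEEEproof}

\begin{theorem}\label{th:penalty}
For a balanced system in setting (A) or (B), and any $1\leq B\leq T$, some block policy is optimal among all adaptive policies. In setting (A), its target can be taken to be an oldest user. If $f$ is strictly increasing, every optimal policy blocks $B$ consecutive slots almost surely.
\end{theorem}

\begin{IEEEproof}
Apply the proof of Theorem~\ref{th:main} to an exhaustive optimal policy, with Lemma~\ref{lem:comparef} in place of Lemma~\ref{lem:compare}. The first part of that proof uses only the weak inequality. The second part uses the strict inequality and the fact that all optimal policies are exhaustive, and both hold when $f$ is strictly increasing. A fully informed adversary knows the ages, and $R_n(a)$ is nondecreasing in $a$, so an oldest user is a best target.
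\end{IEEEproof}

There are two cases in which monotonicity of $f$ is enough. The first gives the centered block of \cite{source} for every $N$ and for all penalties at once; see \cite{qin} for the single-link counterpart. Its proof groups the \emph{trains} of \cite{source}, which are intervals of slots, by their length.

\begin{theorem}\label{th:all}
Let the system be balanced, and let $f$ be any nondecreasing penalty.

(a) For a blind adversary, it is optimal to block any one user in the slots $\lfloor m/2\rfloor+1,\ldots,\lfloor m/2\rfloor+B$.

(b) If $N=1$, some block policy is optimal for every observation channel.
\end{theorem}

\begin{IEEEproof}
(a) It suffices to consider deterministic exhaustive policies. Let $\mathcal{B}_i$ be the set of slots in which user $i$ is blocked. These sets are disjoint, with union $\mathcal{B}=\{t_1<\cdots<t_B\}$. We have $f(a)=f(1)+\sum_{\ell\geq1}d(\ell)\ind\{a>\ell\}$, and no age exceeds $T+1$. So it is enough to show that, for each $1\leq\ell\leq T$, the centered block maximizes
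\begin{align}
\sum_{i,t}\Prob(a_i(t+1)>\ell)=\sum_i\sum_Wq^{\ell-|W\cap\mathcal{B}_i|},
\end{align}
where $W$ ranges over the intervals of length $\ell$ in $\{1,\ldots,T\}$.

On the nonnegative integers, $u\mapsto q^{\ell-u}$ is increasing and convex. It is thus a constant plus a nonnegative combination of the functions $(u-c)^+$, $c=0,1,\ldots$. Only $c<B$ matters, and
\begin{align}
\sum_i(|W\cap\mathcal{B}_i|-c)^+&\leq(|W\cap\mathcal{B}|-c)^+\nonumber\\
&=\sum_{j=1}^{B-c}\ind\{t_j,t_{j+c}\in W\}\nonumber\\
&\leq\sum_{j=1}^{B-c}\ind\{[t_j,t_j+c]\subseteq W\}.
\end{align}
Equality holds for a single block on one user. The number of intervals $W$ that contain $[u,u+c]$ is
\begin{align}
\big(\min\{u,\ T-c+1-u,\ \ell-c,\ T-\ell+1\}\big)^+.
\end{align}
This is nonincreasing in the distance of $u$ from $(T-c+1)/2$. Its sum over $B-c$ distinct integers $t_j$ is therefore largest for the $B-c$ integers nearest to that point. The choice $t_j=\lfloor m/2\rfloor+j$ achieves this for every $c$.

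(b) Take an exhaustive policy, with plans $P_1,\ldots,P_B$. Split $\{0,\ldots,m\}$ into maximal intervals along which $X_1(s)$ takes the values $1,2,3,\ldots$. Let the $u$th interval have length $\ell_u$, and let $b_u$ be the number of $k$ for which $\tau_k$ lies in it. With one user, a blocked slot simply lengthens the current interval. Hence
\begin{align}
\sum_{t=1}^{T+1}f(a_1(t))=\sum_u\Phi(\ell_u+b_u),\qquad\Phi(\ell)=\sum_{a=1}^{\ell}f(a).
\end{align}
Since $\Phi$ is convex,
\begin{align}
\Phi(\ell_u+b_u)\leq\Phi(\ell_u)+\frac{b_u}{B}\big[\Phi(\ell_u+B)-\Phi(\ell_u)\big].
\end{align}
The sum of the right side over $u$ is the average, over $k$, of the corresponding total for the block policy of $P_k$ run on the same free list. Taking expectations, one of these $B$ block policies is at least as good as the given policy.
\end{IEEEproof}

\section{Discussion}
Consider the uniform scheduler of \cite{source}, with $N\geq2$ and the linear age. A blind adversary has $r=0$ and $z_*=1-1/N$. Theorem~\ref{th:value} gives
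\begin{align}
\Delta^*_{\mathrm{blind}}=\frac{B(B-1)}{2NT}+N+\alpha+o(1),
\end{align}
in agreement with the large-$T$ expression in \cite{game}. A fully informed adversary has $r=1-1/N$, so
\begin{align}
\Delta^*_{\mathrm{full}}-\Delta^*_{\mathrm{blind}}=\frac{\alpha\ln T}{N\ln\frac{N}{N-1}}+O(1).
\end{align}
The centered block thus falls short of the adaptive optimum by an unbounded amount, although the leading term $\alpha^2T/(2N)$ is the same.

Erasures and errors affect the adversary differently. If it hears the scheduled user with probability $\eta>0$ and otherwise hears nothing, then $r=\eta(1-1/N)$, and the gap is still logarithmic. Suppose instead that it hears a uniformly chosen wrong user with probability $e$, where $0<e\leq1-1/N$. Then $r=0$ and $z_*=1-e/(N-1)$, and the gap tends to the constant $\alpha\big(\frac{N-1}{Ne}-1\big)$.

We close with two examples. In both, $N=2$, $B=2$, the BS serves one user per slot, and the adversary is fully informed.

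\emph{Balance cannot be dropped from Theorem~\ref{th:main}.} Let $T=3$ and $(p_1,p_2)=(3/8,5/8)$. By Lemma~\ref{lem:gain}, a block that starts in slot $1$ gains at most $1365/512$. After one free slot, the ages are $(2,1)$ with probability $5/8$. A block on user $1$ then gains $150/64$, and a block on user $2$ gains $135/64$. Otherwise the ages are $(1,2)$, and the better block gains $230/64$. Waiting therefore gains $1440/512$.

So the best block policy waits, and it selects user $1$ at ages $(2,1)$. If the BS then schedules user $1$, the ages in slot $3$ are $(3,2)$. The last unit of budget earns $9/8$ on user $1$, but $10/8$ on user $2$. Hence no block policy is optimal.

\emph{Condition (\ref{eq:lc}) cannot be dropped from setting (A).} Let $T=7$, $p=1/2$, and $f(a)=\ind\{a>3\}+\varepsilon\ind\{a>5\}$. For the penalty $\ind\{a>c\}$, (\ref{eq:Rf}) reads
\begin{align}
R_n(a)=\big(2^{-(c-a)^+}-2^{-\min\{n,c\}}\big)^+.
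\end{align}
First take $\varepsilon=0$. For $n\geq3$, the rewards at ages $1$, $2$ and at least $3$ are $1/8$, $3/8$ and $7/8$. For $n<3$ they are smaller. A block that starts in slot $1$ gains $4/8$, and one that starts in slot $2$ gains at most $10/8$. Waiting until slot $3$ gains $12/8$ in expectation, whichever user is served first. Thus a best block policy does not start before slot $3$.

At ages $(3,1)$ in slot $3$, it must start at once on user $1$. Doing so earns the largest possible gain, $14/8$. Any other choice earns less with positive probability, since the BS may alternate between the users and keep both ages at most $2$.

There are finitely many deterministic block policies. For small $\varepsilon>0$, the best of them is therefore also a best one at $\varepsilon=0$. It reaches ages $(4,2)$ in slot $4$ with positive probability, with one unit of budget left, and there it earns $R_4(4)=7/8+7\varepsilon/16$. Pausing for one slot and then blocking the older user would earn
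\begin{align}
\tfrac12R_3(5)+\tfrac12R_3(3)=\tfrac78+\tfrac{\varepsilon}{2},
\end{align}
which is larger. Again, no block policy is optimal.

\section{Conclusion}
We studied a budget-constrained adversary that overhears an i.i.d. scheduler through a discrete memoryless channel. When all users have the same service probability, one block on one user maximizes the average age exactly, and the observations serve only to choose the start and the target. With a budget that is a fixed fraction of the horizon, listening is worth order $\log T$ if some observation can rule out a user, and a bounded amount otherwise. The one-block structure extends to exponential penalties and, for a fully informed adversary, to all nondecreasing penalties with log-concave increments. Our results do not cover delayed observations, schedulers that react to the ages, or the sub-carrier model of \cite{source}.

\begin{thebibliography}{99}
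\bibitem{kaul} S.~Kaul, R.~D. Yates, and M.~Gruteser. Real-time status: How often should one update? In \emph{IEEE Infocom}, 2012.
\bibitem{source} S.~Banerjee and S.~Ulukus. Age of information in the presence of an adversary. arXiv:2202.04050, 2022.
\bibitem{game} S.~Banerjee and S.~Ulukus. Game theoretic analysis of an adversarial status updating system. arXiv:2202.05233, 2022.
\bibitem{fresh} S.~Banerjee and S.~Ulukus. The freshness game: Timely communications in the presence of an adversary. arXiv:2302.14024, 2023.
\bibitem{zhang} H.~Zhang, P.~Cheng, L.~Shi, and J.~Chen. Optimal denial-of-service attack scheduling with energy constraint. \emph{IEEE Transactions on Automatic Control}, 60(11), 2015.
\bibitem{qin} J.~Qin, M.~Li, L.~Shi, and X.~Yu. Optimal denial-of-service attack scheduling with energy constraint over packet-dropping networks. \emph{IEEE Transactions on Automatic Control}, 63(6), 2018.
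\bibitem{qin2} J.~Qin, M.~Li, L.~Shi, and Y.~Kang. Optimal denial-of-service attack energy management over an SINR-based network. arXiv:1810.02558, 2018.
\bibitem{peng} L.~Peng, L.~Shi, X.~Cao, and C.~Sun. Optimal attack energy allocation against remote state estimation. \emph{IEEE Transactions on Automatic Control}, 63(7), 2018.
\bibitem{kriouile} S.~Kriouile, M.~Assaad, D.~G\"und\"uz, and T.~Soleymani. Optimal denial-of-service attacks against status updating. arXiv:2403.04489, 2024.
\bibitem{quah} J.~K.-H. Quah and B.~Strulovici. Discounting, values, and decisions. \emph{Journal of Political Economy}, 121, 2013.
\bibitem{ayer} M.~Ayer, H.~D. Brunk, G.~M. Ewing, W.~T. Reid, and E.~Silverman. An empirical distribution function for sampling with incomplete information. \emph{Annals of Mathematical Statistics}, 26(4), 1955.
\bibitem{goldie} C.~M. Goldie and R.~Gr\"ubel. Perpetuities with thin tails. \emph{Advances in Applied Probability}, 28(2), 1996.
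\end{thebibliography}

\end{document}
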